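\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Global stability of a networked SIR model with saturated incidence and node-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuberculosis (TB) burden varies widely between regions that exchange population. Barman, Panja, Mishra and Chakraborty modelled its spread by a networked SIR system with saturated incidence and gave a global stability theorem for coefficients that are the same at every node. We extend the theorem to node-dependent recruitment $\Lambda$, transmission $\beta$, saturation $\alpha$, recovery $\gamma$ and mortality $\mu$. If $\mathcal R_0>1$ and an explicit index $\mathcal K$ of the coefficients is at most $2$, the endemic equilibrium is unique and globally asymptotically stable on every connected undirected network, at every common mobility rate. For constant $\gamma$ and $\mu$ it suffices that $\beta\le2\alpha\mu$ at each node, and susceptible and infectious individuals may then move at unrelated rates. The proof uses a cubic Lyapunov function with three components. The condition is optimal up to an absolute factor: $2$ cannot be replaced by $21$, and on directed networks it cannot be replaced by any positive number.
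\end{abstract}

\section{Introduction}
Tuberculosis persists at very different levels in neighbouring regions. A compartmental model used to guide long-term forecasts should reproduce these differences, and one needs to know whether its predictions depend on poorly known initial data. This leads to the question of whether a spatially nonconstant endemic equilibrium is globally stable.

Barman et al.\ \cite{BPMC} based their forecasting method on a modified networked SIR (MN-SIR) model, which combines the saturated incidence of \cite{CS} with graph Laplacian diffusion. Their Theorems 1 and 2 state that the disease-free equilibrium is globally stable for $\mathcal R_0<1$ and the endemic equilibrium for $\mathcal R_0>1$. These results, like those for the networked SIR and SVIRS models of \cite{TZZ,BM}, concern constant coefficients and constant equilibria.

Less is known when the coefficients vary. For bilinear incidence, Li and Shuai \cite{LS} proved global stability when one of the two classes does not travel, or when the equilibrium flows of the two classes are proportional. Muroya, Kuniya and Enatsu \cite{MKE} gave further sufficient conditions, allowing nonlinear incidence. Both works use weighted sums of Volterra functions, which requires one set of weights to suit the movement of both classes. Heterogeneity has also recently been shown to destabilize equilibria of SIS and predator--prey models \cite{LSZZ,LX}.

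We give each class its own weight, the square of its equilibrium profile, and control the resulting cross terms by cubic estimates. Weights built from a nonconstant equilibrium were used for competition systems in \cite{NSW}, and cubic inequalities for such systems appear in \cite{HN,BL}. We combine these ideas with the Stroock--Varopoulos inequality \cite{Var} and a Hardy inequality supplied by the equilibrium. The contributions are the following.
\begin{itemize}
\item We prove uniqueness and global stability of the endemic equilibrium under a condition that involves neither the network nor the equilibrium (Theorem \ref{ee}). To our knowledge, no such condition was available for the heterogeneous MN-SIR model.
\item We show that the condition is optimal up to a factor of $21/2$, and that symmetric movement is essential (Theorem \ref{sharp}).
\item We recover both theorems of \cite{BPMC}, together with the case $\mathcal R_0=1$ and a parameter range missed by the proof given there.
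\end{itemize}

\section{Motivating Examples}
In the Japanese data of \cite{BPMC}, mean monthly case counts range from $9.49$ to $294.84$ across prefectures. With constant coefficients, every node tends to the same level, so lasting differences of this kind cannot be represented.

The comparison argument of \cite[Appendix A.6]{BPMC} is also restricted. It produces an eventual lower bound $B_1^S$ for the susceptible population and needs $\beta B_1^S>\gamma+\mu$. Substituting the definition of $B_1^S$ gives
\[
\beta B_1^S-(\gamma+\mu)=\Big(1-\frac{\beta}{\alpha\mu}\Big)(\gamma+\mu)(\mathcal R_0-1).
\]
The argument therefore requires $\beta<\alpha\mu$, while the estimates reported for Japan give $\beta/(\alpha\mu)\approx75$.

\section{Preliminaries}
Let $V$ be the node set of a finite connected graph with weights $w_{xy}=w_{yx}\ge0$, and put
\[
\Delta h(x)=\sum_yw_{xy}[h(y)-h(x)],\qquad \ip hk=\sum_xh(x)k(x).
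\]
Functions on $V$ are identified with diagonal matrices. Unlabelled sums, maxima and minima are over $V$. The following lemma is standard, and its second part is the Stroock--Varopoulos inequality after a ground-state transform.

\begin{lemma}\label{green}
Let $T=-\sigma\Delta+U$ with $\sigma>0$ and $U:V\to\mathbb R$. Suppose that $T\rho\ge0$ for some $\rho>0$.
\begin{enumerate}
\item[(i)] $\ip h{Th}\ge0$ for all $h$.
\item[(ii)] Let $G,\chi$ be $C^1$ on an interval $J\ni0$, with $G(0)=\chi(0)=0$ and $G'\ge\frac89(\chi')^2$. Then for all $a:V\to J$,
\[
\ip{\rho G(a)}{T(\rho a)}\ge\tfrac89\ip{\rho\chi(a)}{T(\rho\chi(a))}.
\]
\end{enumerate}
\end{lemma}
\noindent See Appendix \ref{pgreen} for the proof.

\section{Heterogeneous MN-SIR Model}
\subsection{Model Formulation}
Let $\Lambda,\beta,\alpha,\gamma,\mu:V\to(0,\infty)$ and $\sigma_S,\sigma_I>0$. Write $\nu=\gamma+\mu$, and let $f(I)=\beta I/(1+\alpha I)$ be the force of infection, evaluated node by node. We study
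\begin{equation}\label{model}
\begin{aligned}
\partial_tS-\sigma_S\Delta S&=\Lambda-f(I)S-\mu S,\\
\partial_tI-\sigma_I\Delta I&=f(I)S-\nu I,
\end{aligned}
\end{equation}
with nonnegative initial data. The recovered class solves $\partial_tR-\sigma_R\Delta R=\gamma I-\mu R$. This is a stable linear equation driven by $I$, so we omit it. The model of \cite{BPMC} is the case of constant coefficients and equal mobility rates. We set
\[
A=-\sigma_S\Delta+\mu,\qquad B=-\sigma_I\Delta+\nu.
\]
Both matrices are positive definite, and their inverses have positive entries.

\subsection{Equilibrium points}
The disease-free equilibrium is $(S^0,0)$ with $S^0=A^{-1}\Lambda$. The basic reproduction number is the spectral radius of $B^{-1}\beta S^0$, that is,
\[
\mathcal R_0=\max_{h\ne0}\frac{\sum\beta S^0h^2}{\ip h{Bh}}.
\]
An equilibrium $(S^*,I^*)$ is endemic if it is positive at every node.

\begin{lemma}\label{exist}
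If $\mathcal R_0>1$, an endemic equilibrium exists.
\end{lemma}
\noindent See Appendix \ref{pexist} for the proof.

The coefficients also give an explicit eventual lower bound $e_0\ge0$ for the force of infection. With $s_+=\max(s,0)$, define the numbers
\[
\underline S=\min\frac{\Lambda}{\mu+\beta/\alpha},\qquad
\underline I=\min\frac1\alpha\Big(\frac{\beta\underline S}{\nu}-1\Big)_+,\qquad
e_0=\min f(\underline I).
\]

\begin{lemma}\label{floor}
Solutions of \eqref{model} are nonnegative and bounded. If $I(\cdot,0)\not\equiv0$, they are positive for $t>0$, and $f(I)>e_0$ at every node for all large $t$.
\end{lemma}
\noindent See Appendix \ref{pfloor} for the proof.

\subsection{Stability Analysis}
We call an endemic equilibrium globally asymptotically stable if it is Lyapunov stable and attracts every solution with $I(\cdot,0)\not\equiv0$. For a number $e\in[0,e_0]$, put $\lambda=\mu+e$, $\lambda_0=\min\lambda$, $\nu_0=\min\nu$, and
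\begin{equation}\label{index}
H=\frac{\lambda_0}{\nu_0}\max\frac{\nu}{\lambda}\ \ge1,\qquad
\mathcal K=\frac{\max(\beta/\alpha)}{\lambda_0}\,H^{1/3}.
\end{equation}
The choice $e=0$ is always allowed. With this choice and constant $\mu$,
\[
\mathcal K=\max\frac{\beta}{\alpha\mu}\cdot\Big(\frac{\max\nu}{\min\nu}\Big)^{1/3}.
\]

\begin{theorem}\label{dfe}
If $\mathcal R_0\le1$, then $(S^0,0)$ is stable and attracts every nonnegative solution.
\end{theorem}
\noindent See Appendix \ref{pdfe} for the proof. The bilinear counterpart is in \cite{LS}.

\begin{theorem}\label{ee}
Let $\mathcal R_0>1$, and assume one of the following.
\begin{enumerate}
\item[(H1)] For some $e\in[0,e_0]$, we have $\mathcal K\le2$ and $\sigma_I\lambda\le\sigma_S\nu$ on $V$.
\item[(H2)] Some endemic equilibrium satisfies $\sigma_S\Delta I^*\le\mu I^*$ on $V$.
\end{enumerate}
Then \eqref{model} has exactly one endemic equilibrium, and it is globally asymptotically stable.
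\end{theorem}
\noindent See Appendices \ref{ppoint} and \ref{pee} for the proof.

The main result is the case (H1). When $\sigma_S=\sigma_I$ and $e=0$, its mobility inequality is automatic, and only $\mathcal K\le2$ remains. The case (H2) is an application of the weighted Volterra method of \cite{LS,MKE}, and we claim no novelty for that argument. We include it for two reasons. It holds for the constant equilibrium of \cite{BPMC}, so it proves Theorem 2 of that paper for all parameter values. It also completes the range of mobility rates in the next statement.

\begin{corollary}\label{cor}
Let $\mathcal R_0>1$ and let $\gamma,\mu$ be constant. The conclusion of Theorem \ref{ee} holds in each of these cases.
\begin{enumerate}
\item[(a)] $\beta(x)\le2\alpha(x)\mu$ for all $x$, with $\Lambda,\sigma_S,\sigma_I$ arbitrary.
\item[(b)] $\alpha,\beta$ are constant, $\sigma_I\le\sigma_S$, $\beta\le2\alpha\nu$, and $\alpha\Lambda(x)\ge2\nu$ for all $x$.
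\end{enumerate}
\end{corollary}
\noindent See Appendix \ref{pcor} for the proof.

The last theorem shows that a restriction like (H1) is necessary. On a directed network we take $\Delta h(x)=\sum_y[w_{xy}h(y)-w_{yx}h(x)]$, where $w_{xy}$ is the rate of travel from $y$ to $x$.

\begin{theorem}\label{sharp}
Let $\sigma_S=\sigma_I=\mu=1$.
\begin{enumerate}
\item[(a)] Let $H\ge1$ and $kH^{1/3}\ge21$. There is a connected undirected network on $32$ nodes, with coefficients satisfying $\beta/\alpha\equiv k$ and $\max\nu/\min\nu=H$, on which \eqref{model} has an unstable endemic equilibrium.
\item[(b)] For $H=1$ and every $k>0$, the same is true of a strongly connected directed network.
\end{enumerate}
When $H=1$, the ratio of maximum to minimum of each coefficient can be made arbitrarily close to $1$.
\end{theorem}
\noindent See Appendix \ref{psharp} for the proof.

Thus, for constant $\mu$, equal mobility rates and each fixed value $H$ of $\max\nu/\min\nu$, the best bound on $\beta/(\alpha\mu)$ that guarantees global stability lies between $2H^{-1/3}$ and $21H^{-1/3}$. In particular, the exponent $1/3$ in \eqref{index} is exact.

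\section{Application to TB study}
The posterior means reported in \cite{BPMC} for China give $\beta/(\alpha\mu)\approx0.028$. By Corollary \ref{cor}(a), $\mathcal R_0$ still determines the global dynamics if each province has its own recruitment rate and its own $\alpha$ and $\beta$, provided $\beta/\alpha$ is at most $70$ times the fitted ratio.

For Japan the means give $\beta/\alpha\approx0.0039$, $2\nu\approx0.213$ and $2\nu/\alpha<5.2$. Corollary \ref{cor}(b) then covers all prefecture-specific recruitment rates with $\Lambda(x)\ge5.2$, in the units of that calibration. Neither conclusion depends on the undirected network or on the fitted mobility rate.

\section{Limitations and Future Scope}
We have not determined the optimal constant in (H1). Theorem \ref{sharp} proves instability but does not describe the resulting attractors. Directed movement requires a different kind of condition, and seasonal coefficients and latent infection are not treated.

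\section{Conclusion and Discussion}
With constant coefficients, $\mathcal R_0$ alone determines the long-term behaviour of the MN-SIR model. With node-dependent coefficients this can fail, but it remains true on all undirected networks when saturation is strong enough in the sense of (H1). In that regime, regional differences can be built into the model without making its long-term prediction depend on the initial state.

\appendix
\section{Mathematical Proofs}
We use Barbalat's lemma: a uniformly continuous function on $[0,\infty)$ whose improper integral converges tends to zero.

\subsection{Proof of Lemma \ref{green}}\label{pgreen}
Put $\mathcal D_\rho k(x)=\sum_yw_{xy}\rho(y)[k(y)-k(x)]$, so that $\Delta(\rho k)=\mathcal D_\rho k+k\Delta\rho$. Symmetry of $w$ gives Green's formula
\[
\ip{\rho h}{T(\rho k)}=\frac\sigma2\sum_{x,y}w_{xy}\rho(x)\rho(y)[h(x)-h(y)][k(x)-k(y)]+\sum\rho\,(T\rho)\,hk.
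\]
Taking $h=k$ proves (i). By the Cauchy--Schwarz inequality,
\[
[G(s)-G(s')](s-s')\ge\tfrac89[\chi(s)-\chi(s')]^2\qquad(s,s'\in J).
\]
Apply this to each term of the first sum, and with $s'=0$ to each term of the second. This proves (ii). \qed

\subsection{Proof of Lemma \ref{exist}}\label{pexist}
For $I\ge0$ let $\mathcal T(I)=B^{-1}\big[f(I)(A+f(I))^{-1}\Lambda\big]$. This map is continuous and bounded, and $\mathcal T(I)>0$ when $I\not\equiv0$. Its nonzero fixed points give endemic equilibria.

Let $\ell>0$ be a left Perron vector of $B^{-1}\beta S^0$. For small $I\ge0$ we have $\mathcal T(I)\ge\mathcal R_0^{-1}B^{-1}\beta S^0I$. Hence there is $\epsilon_1>0$ such that $\ip\ell{\mathcal T(I)}\ge\ip\ell I$ whenever $\ip\ell I\le\epsilon_1$. Let $M\ge\epsilon_1$ be an upper bound for $\ip\ell{\mathcal T(I)}$. Let $\epsilon\in(0,\epsilon_1]$ be a lower bound for it on the compact set where $\epsilon_1\le\ip\ell I\le M$. Then $\mathcal T$ maps $\{I\ge0:\epsilon\le\ip\ell I\le M\}$ into itself, and Brouwer's theorem applies. \qed

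\subsection{Proof of Lemma \ref{floor}}\label{pfloor}
The system is quasi-positive, and $\frac d{dt}\sum(S+I)\le\sum\Lambda-(\min\mu)\sum(S+I)$. So solutions are nonnegative and bounded, say by $M$. Positivity follows from $\Lambda>0$ and $I(t)\ge\exp(-tB)I(0)$. This settles the case $e_0=0$.

Let $e_0>0$. Then $\underline I>0$ and $\beta\underline S/(1+\alpha\underline I)\ge\nu$ on $V$. Since $f(M)<\beta/\alpha$, we can choose numbers $S_1>\underline S$ and $I_1>\underline I$ such that
\[
\Lambda>(\mu+f(M))S_1,\qquad \frac{\beta S_1}{1+\alpha I_1}>\nu\qquad\text{on }V.
\]
The Laplacian of a function is nonnegative at its minimum. Therefore $\min S$ increases at a rate bounded away from zero while it is at most $S_1$, and eventually $S\ge S_1$. After that, $\min I$ grows exponentially while it is at most $I_1$. So eventually $I\ge I_1$ and $f(I)>e_0$. \qed

\subsection{Proof of Theorem \ref{dfe}}\label{pdfe}
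Let $\delta=\max|S(\cdot,0)-S^0|$ and $\mu_0=\min\mu$. Comparison gives $S\le S^0+\delta\exp(-\mu_0t)$. Since $\mathcal R_0\le1$, we have $\ip I{BI}\ge\sum\beta S^0I^2$, and hence
\[
\frac12\frac d{dt}\ip II\le\delta(\max\beta)\exp(-\mu_0t)\ip II-\sum\frac{\alpha\beta S^0I^3}{1+\alpha I}.
\]
It follows that $\|I(t)\|\le\|I(0)\|\exp(\delta\max\beta/\mu_0)$ and $\int_0^\infty\sum I^3\,dt<\infty$. Thus $I\to0$. Variation of constants in $\partial_t(S-S^0)=-A(S-S^0)-f(I)S$ gives stability and $S\to S^0$. \qed

\subsection{A pointwise inequality}\label{ppoint}
For $a>-1$ define
\[
G(a)=\begin{cases}a^2,&a\ge0,\\-a^2/(1+a),&a<0,\end{cases}\qquad
\xi(a)=\begin{cases}a,&a\ge0,\\2(1-\sqrt{1+a}),&a<0.\end{cases}
\]
Then $\xi\ge|a|$ and $\xi\ge2|\sqrt{1+a}-1|$.

The pair $G$, $\chi=\xi^{3/2}$ satisfies the hypothesis of Lemma \ref{green}(ii). For $a\ge0$ it holds with equality. For $a<0$ and $u=1+a$, it reads $(1-u^2)/u^2\ge4(1-\sqrt u)/u$, which follows from $(1+\sqrt u)(1+u)\ge4u$.

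\begin{lemma}\label{point}
Let $0<\tau\le1$, $c=(8-2\tau)/9$, $0<q<1$, $r>0$, $a>-1$, $z>-q$ and $p=z/r$. Let $d$ lie between $0$ and $(1-q)z/(1+z)$, let $n\ge\max(0,-d)$, and put $j=qa+(1+a)d$. With $\xi=\xi(a)$, set
\begin{gather*}
T_1=|p|\,\frac{z(a-z)}{1+z},\qquad
T_2=-\tau n\xi^3-\frac{9\tau}8(1+a)G(a)d,\\
T_3=\frac c4\big(p|p|j-c|p|^3\big).
\end{gather*}
Then
\begin{equation}\label{key}
T_1+T_2+T_3\le\frac{(9+3\tau)+(7-3\tau)\tau^3r}{32}\,\xi^3.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} If $z=0$, then $p=d=0$ and the claim is clear. Otherwise put
\[
s=\operatorname{sgn}z,\qquad P=|p|,\qquad \omega=\frac{|z|-sa}{1+z}.
\]
Since $(1+a)|z|/(1+z)=sa+\omega$, we have
\begin{equation}\label{basic}
T_1=-P|z|\omega,\qquad sj\le sa+(1-q)\omega.
\end{equation}
We also use $(1-q)/(1+z)\le1$ throughout.

If $sa\ge0$, then $T_2\le0$. Moreover $4c(9+3\tau)/32=1+\tau(1-\tau)/12\ge1$. So in the first two cases it suffices to prove $T_1+T_3\le\xi^3/(4c)$.

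\medskip\noindent\textbf{Case 1:} $sa\ge|z|$. Here $\omega\le0$, so $sj\le\xi$. By the AM--GM inequality,
\[
\frac{z(a-z)}{1+z}=2+a-(1+z)-\frac{1+a}{1+z}\le(\sqrt{1+a}-1)^2\le\frac{\xi^2}4.
\]
Therefore
\[
4c(T_1+T_3)\le cP\xi^2+(cP)^2\xi-(cP)^3=\xi^3-(cP-\xi)^2(cP+\xi)\le\xi^3.
\]

\noindent\textbf{Case 2:} $0\le sa<|z|$. The number $\omega'=(1-q)\omega$ satisfies $0<\omega'\le\min(\omega,|z|)$. So $T_1\le-P\omega'^2$ and $sj\le\xi+\omega'$. Using $\frac c4P\omega'-\omega'^2\le c^2P^2/64$ and then Young's inequality, we get
\[
4c(T_1+T_3)\le(cP)^2\xi-\tfrac{15}{16}(cP)^3\le\xi^3.
\]

\noindent\textbf{Case 3:} $sa<0$. Put $\zeta=|z|/(1+z_+)$. Then $|d|\le\zeta$ and $r\ge\zeta/P$. From \eqref{basic} we obtain $sj\le\zeta$ and
\[
T_1\le-P\zeta(\zeta+|a|),\qquad T_3\le\frac P4\big(cP\zeta-(cP)^2\big)\le\frac{P\zeta^2}{16}.
\]
We also have
\[
T_2\le\frac{9\tau}8a^2\zeta+\frac\tau8\xi^3.
\]
For $a<0$ this follows from $(1+a)G(a)=-a^2$. For $a>0$ we have $z<0$ and $|d|\le\min(n,1)$, so it follows from $T_2\le-\tau|d|a^3+\frac{9\tau}8|d|(a^2+a^3)$.

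Combining these bounds and using $\xi\ge|a|$, the right side of \eqref{key} minus the left side is at least
\[
\frac{15}{16}P\zeta^2+P\zeta|a|+\frac{9-\tau}{32}|a|^3+\frac{(7-3\tau)\tau^3\zeta}{32P}|a|^3-\frac{9\tau}8a^2\zeta.
\]
Substitute $\zeta=|a|X/\tau$ and $P=|a|\tau^2Y$, with $X,Y>0$. The expression becomes $|a|^3E$, where
\[
E=\frac{15}{16}X^2Y+\tau XY+\frac{9-\tau}{32}+\frac{(7-3\tau)X}{32Y}-\frac98X.
\]
For fixed $X,Y$, this is affine in $\tau$, so it suffices to check $E\ge0$ at $\tau=0$ and $\tau=1$. At $\tau=0$, the AM--GM inequality gives
\[
\frac{15}{16}X^2Y+\frac9{32}+\frac{7X}{32Y}\ge3\Big(\frac{945}{16384}\Big)^{1/3}X\ge3\Big(\frac{864}{16384}\Big)^{1/3}X=\frac98X.
\]
At $\tau=1$, add the two inequalities
\[
XY+\frac X{16Y}\ge\frac X2,\qquad
\frac{15}{16}X^2Y+\frac14+\frac X{16Y}\ge3\Big(\frac{15}{1024}\Big)^{1/3}X\ge\frac58X.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{ee}}\label{pee}
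Fix an endemic equilibrium $(S^*,I^*)$, using Lemma \ref{exist}. Under (H2), take the one in the hypothesis. We prove that it is globally asymptotically stable, which implies uniqueness. Put
\[
f^*=f(I^*),\qquad F=f^*S^*,\qquad g=F/I^*,\qquad \hat A=A+f^*.
\]
The equilibrium equations are $\hat AS^*=\Lambda$ and $(B-g)I^*=0$. For a positive solution, let $u=S/S^*$, $v=I/I^*$ and $\psi=f(I)/f^*$. Then
\begin{equation}\label{uv}
\begin{aligned}
S^*\partial_tu&=\sigma_S\mathcal D_{S^*}u+\Lambda(1-u)+Fu(1-\psi),\\
I^*\partial_tv&=\sigma_I\mathcal D_{I^*}v+F(u\psi-v).
\end{aligned}
\end{equation}
For every convex $C^1$ function $K$, symmetry of $w$ gives
\begin{equation}\label{convex}
\sum I^*K'(v)\mathcal D_{I^*}v\le\sum_{x,y}w_{xy}I^*(x)I^*(y)[K(v(y))-K(v(x))]=0.
\end{equation}

\subsubsection*{Proof under (H1)}
\textbf{Step 1: variables.} Let $\tau=H^{-1/3}$, $c=(8-2\tau)/9$ and $m=2\tau\lambda_0$. The condition $\mathcal K\le2$ says that $\beta/\alpha\le m$ on $V$. We work in the open set $\Omega$ of positive states with $f(I)>e$ on $V$. By Lemma \ref{floor}, $\Omega$ contains $(S^*,I^*)$, and every solution with $I(\cdot,0)\not\equiv0$ eventually stays in $\Omega$. Define
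\begin{gather*}
a=u-1,\qquad b=v-1,\qquad q=\frac{f^*}m,\qquad z=qb,\qquad r=\frac g{\nu_0},\\
p=\frac zr=\frac{\nu_0(I-I^*)}{mS^*},\qquad d=\frac{f(I)-f^*}m,\qquad n=\frac{f^*-e}m.
\end{gather*}
We have $\psi=(1+b)/(1+\hat qb)$, where $\hat q=\alpha f^*/\beta\in[q,1)$. Hence $\psi$ lies between $1$ and $(1+b)/(1+z)$. It follows that $d=q(\psi-1)$ lies between $0$ and $(1-q)z/(1+z)$, and that
\begin{equation}\label{sat}
b\,\frac\psi v\le\frac b{1+z}.
\end{equation}
In $\Omega$ we also have $n\ge\max(0,-d)$. So Lemma \ref{point} applies at every node. With $j=qa+(1+a)d$, subtracting the equilibrium equations from \eqref{model} gives
\begin{equation}\label{dev}
\partial_t(S^*a)=-\hat A(S^*a)-mS^*(1+a)d,\qquad
\partial_t(S^*p)=-B(S^*p)+\nu_0S^*j.
\end{equation}

Let $K(v)=\int_1^v(s-1)|s-1|\,s^{-1}ds$, which is convex. The Lyapunov function is $W=W_1+W_2+W_3$, where
\begin{gather*}
W_1=\frac{\nu_0}{m^2}\sum I^{*2}K(v),\qquad
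W_2=\frac9{16\lambda_0}\sum S^{*2}\int_0^aG(s)\,ds,\\
W_3=\frac c{12\nu_0}\sum S^{*2}|p|^3.
\end{gather*}
It is nonnegative and vanishes only at $(S^*,I^*)$. Its sublevel sets are compact subsets of the open positive orthant.

\medskip\noindent\textbf{Step 2: the derivative of $W_1$.} We have $vK'(v)=b|b|$ and $\nu_0m^{-2}I^*Fb|b|=S^{*2}|p|z$. By \eqref{uv}, \eqref{convex} and \eqref{sat},
\begin{equation}\label{W1}
\dot W_1\le\frac{\nu_0}{m^2}\sum I^*Fb|b|\Big(\frac{1+a}{1+z}-1\Big)=\sum S^{*2}T_1.
\end{equation}

\noindent\textbf{Step 3: the derivative of $W_2$.} Put $\Psi=S^*\xi(a)^{3/2}$ and $Q=\ip\Psi{(A+e)\Psi}/\lambda_0$. Use \eqref{dev} and Lemma \ref{green}(ii) with $T=\hat A$ and $\rho=S^*$. Since $\hat A=(A+e)+mn$, we get
\[
\dot W_2\le-\frac{\ip\Psi{\hat A\Psi}}{2\lambda_0}-\frac{9\tau}8\sum S^{*2}(1+a)G(a)d=-\frac Q2+\sum S^{*2}T_2.
\]
We bound $Q$ from below in two ways. First, $Q\ge\sum\Psi^2$ because $\lambda\ge\lambda_0$. Second, Lemma \ref{green}(i) with $T=B-g$ and $\rho=I^*$ gives the Hardy inequality $\sum g\Psi^2\le\ip\Psi{B\Psi}$. Since $\sigma_I/\sigma_S\le\max(\nu/\lambda)$,
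\[
\sum g\Psi^2\le\max(\nu/\lambda)\,\ip\Psi{(A+e)\Psi}=H\nu_0Q.
\]
That is, $Q\ge\tau^3\sum r\Psi^2$. Use the two bounds with weights $(9+3\tau)/32$ and $(7-3\tau)/32$, whose sum is $1/2$. This yields
\begin{equation}\label{W2}
\dot W_2\le\sum S^{*2}\Big[T_2-\frac{(9+3\tau)+(7-3\tau)\tau^3r}{32}\,\xi^3\Big].
\end{equation}

\noindent\textbf{Step 4: the derivative of $W_3$.} Let $\theta=\sigma_I/\sigma_S$, so that $B=\theta\hat A+\nu-\theta(\mu+f^*)$. Lemma \ref{green}(ii) applies to the pair of functions $s|s|$ and $|s|^{3/2}$. Together with $\ip h{\hat Ah}\ge\sum(\mu+f^*)h^2$, it gives
\[
\ip{S^*p|p|}{B(S^*p)}\ge\sum\Big(\nu-\frac\theta9(\mu+f^*)\Big)S^{*2}|p|^3.
\]
Now $\mu+f^*<\lambda+m\le(1+2\tau)\lambda$ and $\theta\lambda\le\nu$. So the factor in parentheses is strictly greater than $c\nu_0$ at every node. By \eqref{dev}, there is a constant $\epsilon>0$ such that
\begin{equation}\label{W3}
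\dot W_3\le\sum S^{*2}\big(T_3-\epsilon|p|^3\big).
\end{equation}

\noindent\textbf{Step 5: conclusion.} Adding \eqref{W1}--\eqref{W3} and applying Lemma \ref{point}, we obtain
\[
\dot W\le-\epsilon\sum S^{*2}|p|^3\qquad\text{in }\Omega.
\]
Since $\Omega$ is a neighbourhood of the equilibrium, the equilibrium is stable. For any solution with $I(\cdot,0)\not\equiv0$, the inequality holds for all large $t$, so $\sum|I-I^*|^3$ is integrable in time. Barbalat's lemma gives $I\to I^*$. Then $d\to0$, and the first equation of \eqref{dev} gives $S\to S^*$, because $\hat A$ is positive definite.

\subsubsection*{Proof under (H2)}
Let $h(s)=s-1-\ln s$ and $W=\sum I^*[S^*h(u)+I^*h(v)]$. Convexity of $h$, hypothesis (H2) and the identity $\sigma_S\Delta S^*=\mu S^*+F-\Lambda$ give
\[
\sigma_S\sum I^*h'(u)\mathcal D_{S^*}u\le\sigma_S\sum h(u)(S^*\Delta I^*-I^*\Delta S^*)\le\sum I^*(\Lambda-F)h(u).
\]
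For the reaction terms in \eqref{uv}, we have $h'(u)(1-u)=-h(u)-h(1/u)$ and
\[
h'(u)u(1-\psi)+h'(v)(u\psi-v)=h(u)-h(u\psi/v)+h(\psi)-h(v)\le h(u).
\]
The last inequality holds because $\psi$ lies between $1$ and $v$. Together with \eqref{convex}, these give
\[
\dot W\le-\sum\Lambda I^*h(1/u).
\]
So the equilibrium is stable, and each positive solution stays in a compact subset of the open orthant. Barbalat's lemma gives $S\to S^*$, and then $\partial_tS\to0$. The first equation of \eqref{model} now shows that $f(I)\to f^*$, and hence $I\to I^*$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{pcor}
Since $\gamma$ and $\mu$ are constant, $H=1$.

(a) If $\sigma_I\mu\le\sigma_S\nu$, then (H1) holds with $e=0$. Otherwise, any endemic equilibrium satisfies $\sigma_S\Delta I^*=(\sigma_S/\sigma_I)(\nu-g)I^*\le\mu I^*$, which is (H2).

(b) Let $m=\beta/\alpha$. By (a), we may assume $m>2\mu$. We have
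\[
e_0=\Big(m-\frac{\nu(\mu+m)}{\alpha\min\Lambda}\Big)_+\ge\frac{m-\mu}2,
\]
so $e=m/2-\mu$ is admissible. Then $\lambda=m/2\le\nu$ and $\mathcal K=2$, which gives (H1). \qed

\subsection{Proof of Theorem \ref{sharp}}\label{psharp}
We prescribe the equilibrium and then recover the coefficients. An inverse construction of this kind is used for the SIS model in \cite{LSZZ}.

\medskip\noindent\textbf{The network.} Take two stars. Each has one marked leaf (class 1), fourteen other leaves (class 2) and a hub (class 3). The edges of the stars have weight $L$ in both directions. Travel from a marked leaf to each class 2 leaf of the \emph{other} star has rate $w$, and travel back has rate $\varrho w$. The network is undirected when $\varrho=1$.

\medskip\noindent\textbf{The coefficients.} For $\kappa,\eta>0$ and large $\Gamma$, define on the three classes
\[
\phi=(1,\kappa,\Gamma^{-1/2}),\qquad \hat\nu=(1,H,1),\qquad \nu=\Gamma\hat\nu.
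\]
Set $S^*=1$, $I^*=\eta\Gamma^{-2}\phi$, $g=\nu-\Delta\phi/\phi$, $f^*=gI^*$, and
\[
\gamma=\nu-1,\qquad \Lambda=1+f^*-\Delta1,\qquad \alpha=\frac g{k-f^*},\qquad \beta=k\alpha.
\]
As $\Gamma\to\infty$ with the other parameters fixed, $g=\nu(1+O(\Gamma^{-1/2}))$ and $f^*=O(\Gamma^{-1})$. Also $\Delta1=O(w)$. So all coefficients are positive for small $w$ and large $\Gamma$. When $H=1$, they are as close to constant as claimed. Since $f(I^*)=f^*$, the state $(S^*,I^*)$ is an endemic equilibrium.

\medskip\noindent\textbf{The linearization.} With $\hat A=1+f^*-\Delta$ and $\tilde g=g(1-f^*/k)$, the negative of the Jacobian is
\[
\begin{pmatrix}\hat A&\tilde g\\-f^*&B-\tilde g\end{pmatrix}.
\]
Consider the three-dimensional space of functions that are constant on each class within a star and change sign when the stars are exchanged. It is invariant under all four blocks, and we restrict them to it. The eigenvalues of $\hat A$ have positive real parts, by column diagonal dominance, so $\det\hat A>0$. It suffices to show that the Schur complement
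\[
Z=\Big(-\Delta+\frac{\Delta\phi}\phi\Big)+\frac{gf^*}k+f^*\hat A^{-1}\tilde g
\]
has negative determinant. Indeed, the monic characteristic polynomial of the restricted Jacobian is then negative at $0$, so it has a positive root.

We have $Z_{33}=L(1+14\kappa)\Gamma^{1/2}+O(1)$, and all other entries of $Z$ stay bounded as $\Gamma\to\infty$. The upper left $2\times2$ block tends to
\[
Z_0=w\begin{pmatrix}14\varrho\kappa&14\varrho\\1&1/\kappa\end{pmatrix}+\eta C,\qquad
C_{il}=\hat\nu_i\phi_i\Big(\frac{\delta_{il}}k+N_{il}\Big)\hat\nu_l,
\]
where $N$ is the restriction of $(1-\Delta)^{-1}$. Thus $\det Z/Z_{33}\to\det Z_0$. The first matrix in $Z_0$ is singular, so
\[
\det Z_0=\frac{\eta w}\kappa D+O(\eta^2),\qquad
D=C_{11}-\kappa C_{12}+14\varrho\kappa(\kappa C_{22}-C_{21}).
\]
Let $w\to0$ and then $L\to\infty$. The operator $(1-\Delta)^{-1}$ tends to the average over each star, so $N_{i1}\to1/16$ and $N_{i2}\to14/16$. Hence $D$ tends to
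\[
D_\infty=\frac{1+14\varrho H^2\kappa^3}k-\frac{(14H\kappa-1)(1-14\varrho H\kappa^2)}{16}.
\]
If $D_\infty<0$, we obtain $\det Z<0$ by choosing, in order, $L$ large, $w$ small, $\eta$ small and $\Gamma$ large.

For (a), take $\varrho=1$ and $\kappa=H^{-2/3}/6$. Then $14H\kappa-1\ge\frac43H^{1/3}$ and $1-14H\kappa^2\ge\frac{11}{18}$, so
\[
D_\infty\le\frac{H^{1/3}}{216}\Big(\frac{230}{kH^{1/3}}-11\Big)<0.
\]
For (b), take $H=1$, choose $\kappa$ with $14\kappa-1>16/k$, and then take $\varrho>0$ small. \qed

\medskip\noindent\textbf{Remark.} With $\varrho=H=1$ and $k\le2$, the same coefficients satisfy (H1), while $\Delta I^*/I^*\to\infty$ at the hubs as $\Gamma\to\infty$. So (H1) covers systems that violate (H2) by an arbitrarily large factor.

\end{document}
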